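\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cidist}{\stackrel{\mathrm{d}}{\longrightarrow}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf\large The Funk--Hecke Theorem and Asymptotic Tests of Uniformity\\ on All Stiefel Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Edelmann and Richards introduced an omnibus test of uniformity on the Stiefel manifold $V_{d,p}$, indexed by a positive definite matrix $\Lambda$. They determined its limiting null distribution for $p=1$ and left the general case open. We determine this distribution for all $d$, $p$ and $\Lambda$. The main tool is a Funk--Hecke theorem with scalar multipliers: although $L^2(V_{d,p})$ is in general not multiplicity-free, one basis diagonalizes every kernel of the form $f(\tr(\Lambda x'y))$. The weights of the limiting chi-squared series are the eigenvalues of explicit finite matrices of derivatives of the function ${}_0F_1$ of matrix argument. For $p=2$, $d\ge3$ and scalar $\Lambda$, every weight is a single ${}_2F_3$ series. We also extend the strict monotonicity of the weights to $d\ge 3p-2$ and bound the error of the asymptotic p-values.
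\end{abstract}

\section{Introduction}

Orientations of rigid bodies and of orbits are recorded as orthonormal frames, that is, as points of the Stiefel manifold $V_{d,p}=\{x\in\R^{d\times p}:x'x=I_p\}$. A first question about such data is whether they are uniformly distributed. For a sample $X_1,\ldots,X_n$ and a positive definite $p\times p$ matrix $\Lambda$, Edelmann and Richards \cite{ER} proposed the statistic
\begin{equation}\label{eq:En}
E_n=\frac1{n^2}\sum_{i,j=1}^n\exp\big(2\tr(\Lambda X_i'X_j)\big)-{}_0F_1(\tfrac12d;\Lambda^2).
\end{equation}
It is a multiple of a weighted squared distance between characteristic functions, and the resulting test is consistent against every alternative.

On the hypersphere, where $p=1$ and $\Lambda=\lambda$, Theorem 5.1 of \cite{ER} identifies the null limit of $nE_n$ as a series of independent chi-squared variables with the strictly decreasing weights
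\begin{equation}\label{eq:sphere}
\mu_k=\Gamma(d/2)\,\lambda^{1-d/2}I_{d/2+k-1}(2\lambda),\qquad k\ge1;
\end{equation}
see also \cite{FG}. For $p\ge2$ the weights and degrees of freedom were not determined, and the test was calibrated by simulation. Section 9 of \cite{ER} poses the problem of extending the Funk--Hecke theorem, and with it the limit distribution, to general Stiefel manifolds.

Several earlier results bear on this problem. The Sobolev tests of Gin\'e \cite{Gine} and Jupp \cite{Jupp} are defined on any compact manifold, but there the spectrum is prescribed and the kernel is derived from it. The harmonics on $V_{d,p}$ and the associated operator-valued Bessel functions were studied by Gelbart \cite{Gelbart} and by Gross and Kunze \cite{GK}, following Herz \cite{Herz}. By a theorem of Yaglom \cite{Yaglom}, developed for computation in \cite{Azangulov}, an invariant kernel on a compact homogeneous space splits into finite blocks; the blocks of a given kernel remain to be found. Rubin \cite{Rubin} proved Funk--Hecke formulas for those Stiefel harmonics that are induced by spherical harmonics.

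We solve the problem for all $d$, $p$ and $\Lambda$. The difficulty is that, for $p\ge2$, representations of $O(d)$ occur repeatedly in $L^2(V_{d,p})$, so invariant operators need not commute. We show that the operators with kernels $f(\tr(\Lambda x'y))$ do commute when $\Lambda$ is fixed, and we compute their blocks. For the kernel in \eqref{eq:En}, the block indexed by a partition $\kappa$ is given by
$$
\big[\rho_\kappa(\Lambda^{1/2}\,\partial\,\Lambda^{1/2})\,{}_0F_1(\tfrac12d;\cdot)\big](\Lambda^2),
$$
where $\partial$ is the matrix gradient and $\rho_\kappa$ is the polynomial representation of $GL(p)$ of type $\kappa$. If $d<2p-1$, this matrix is to be restricted to an explicit subspace.

Section \ref{sec:harm} describes the harmonics, and Section \ref{sec:FH} contains the Funk--Hecke theorem. The limit distribution, the ordering of its weights and the error bounds are in Section \ref{sec:asy}. Closed forms follow in Section \ref{sec:special}, and Section \ref{sec:disc} lists what remains open. The proofs are in the Supplementary Material at the end of the article.

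\paragraph{Notation.}
Throughout, $d\ge2$ and $1\le p\le d$. The uniform distribution on $V_{d,p}$ is $\eta$, and $x_0=(I_p,0)'$ is a base point, with stabilizer $O(d-p)$. We put $\langle x,y\rangle=\tr(\Lambda x'y)$. For a partition $\kappa$, we write $|\kappa|$ for its size, $\kappa^*$ for its conjugate and $h_\kappa$ for the product of its hook lengths. For symmetric $p\times p$ matrices $S=(s_{ij})$, let
$$
F(S)={}_0F_1(\tfrac12d;S)=\sum_\nu\frac{C_\nu(S)}{|\nu|!\,(d/2)_\nu},\qquad
\partial=\Big(\frac{1+\delta_{ij}}2\,\frac{\partial}{\partial s_{ij}}\Big)_{i,j=1}^p,
$$
where the $C_\nu$ are the zonal polynomials. Then \cite{Herz,Muirhead}
\begin{equation}\label{eq:F}
\int_{V_{d,p}}e^{2\tr(A'y)}\dd\eta(y)=F(A'A),\qquad A\in\R^{d\times p}.
\end{equation}

\section{Harmonic polynomials on the Stiefel manifold}\label{sec:harm}

Let $\kappa$ be a partition of $k$. Choose real orthogonal matrices $(a^\kappa_{ij}(\sigma))$ for the corresponding irreducible representation of the symmetric group $S_k$. The elements $\varepsilon^\kappa_{ij}=h_\kappa^{-1}\sum_\sigma a^\kappa_{ij}(\sigma)\sigma$ are matrix units in the group algebra, and they act on $(\R^m)^{\otimes k}$ by permuting factors. The space
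$$
\cS^m_\kappa=\varepsilon^\kappa_{11}(\R^m)^{\otimes k}
$$
is nonzero if and only if $\kappa_1^*\le m$. For an $m\times p$ matrix $A$, let $\rho_\kappa(A):\cS^p_\kappa\to\cS^m_\kappa$ be the restriction of $A^{\otimes k}$. Its entries are homogeneous polynomials of degree $k$, and $\rho_\kappa$ respects products and transposes. For example, $\rho_{(k)}$ is the $k$th symmetric power.

Let $\cE^m_\kappa\subseteq\cS^m_\kappa$ be the subspace of traceless tensors, those for which every contraction of two indices vanishes. We use three classical facts.
\begin{itemize}
\item[(F.1)] The space $\cE^m_\kappa$ is nonzero if and only if $\kappa^*_1+\kappa^*_2\le m$. These nonzero spaces are absolutely irreducible, pairwise inequivalent $O(m)$-modules \cite[Chapter V]{Weyl}.
\item[(F.2)] Under $O(m-1)$, a nonzero $\cE^m_\kappa$ is the direct sum of the $\cE^{m-1}_\nu$ for which $\kappa_1\ge\nu_1\ge\kappa_2\ge\nu_2\ge\cdots$ and $\nu_1^*+\nu_2^*\le m-1$ \cite{Proctor}.
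\item[(F.3)] If $\kappa_1^*+\kappa_2^*\le d$, then the dimension of $\cE^d_\kappa$ is \cite{EK}
\begin{equation}\label{eq:dk}
d_\kappa=\frac1{h_\kappa}\prod_{\substack{(i,j)\in\kappa\\ i\ge j}}(d+\kappa_i+\kappa_j-i-j)\prod_{\substack{(i,j)\in\kappa\\ i<j}}(d-\kappa^*_i-\kappa^*_j+i+j-2).
\end{equation}
\end{itemize}

Call $\kappa$ \emph{admissible} if $\kappa_1^*\le p$ and $\kappa_1^*+\kappa_2^*\le d$. Let $m_\kappa$ be the number of semistandard tableaux of shape $\kappa$ with entries in $\{1,\ldots,p\}$ such that, for each $i$, the first two columns contain at most $d-p+i$ entries $\le i$. If $d\ge2p-1$, this condition holds automatically for admissible $\kappa$, so that
$$
m_\kappa=\dim\cS^p_\kappa=\prod_{1\le i<j\le p}\frac{\kappa_i-\kappa_j+j-i}{j-i}.
$$

For an $m\times p$ matrix $A$, define $Y_\kappa(A):\cS^p_\kappa\to\cE^m_\kappa$ to be $\rho_\kappa(A)$ followed by the orthogonal projection onto $\cE^m_\kappa$. Let $\cH_\kappa$ be the span of the entries of $Y_\kappa(x)$, regarded as functions of $x\in V_{d,p}$. The next statement is the classical decomposition into Stiefel harmonics (cf.\ \cite{Gelbart,KV}), in the form that we need.

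\begin{proposition}\label{prop:harm}
The space $L^2(V_{d,p},\eta)$ is the orthogonal sum of the spaces $\cH_\kappa$ over admissible $\kappa$. The range of $Y_\kappa(x_0)$ is the space of $O(d-p)$-fixed vectors in $\cE^d_\kappa$, and its dimension is $m_\kappa$.
\end{proposition}

\section{The general Funk--Hecke theorem}\label{sec:FH}

The entries of $\partial$ commute, so they can be substituted into $\rho_\kappa$. This defines a function with values in the symmetric operators on $\cS^p_\kappa$,
$$
T_\kappa(S)=[\rho_\kappa(\partial)F](S).
$$
We begin with three matrix identities. The first is the block structure of \cite{Yaglom}. The second expresses a Bessel function of the type considered in \cite{Gelbart,GK} through the scalar function $F$; it rests on a matrix form of Hobson's differentiation formula (cf.\ \cite{KV} for Gaussian functions). The third is an analogue of Poisson's integral.

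\begin{proposition}\label{prop:matrix}
Let $\kappa$ be admissible.
\begin{itemize}
\item[(i)] If $y\mapsto\psi(x_0'y)$ is integrable, then for all $x\in V_{d,p}$,
$$
\int\psi(x'y)Y_\kappa(y)\dd\eta(y)=Y_\kappa(x)\,Y_\kappa(x_0)^+\!\int\psi(x_0'y)Y_\kappa(y)\dd\eta(y),
$$
where ${}^+$ denotes the Moore--Penrose inverse.
\item[(ii)] For all $A\in\R^{d\times p}$,
$$
\int e^{2\tr(A'y)}\,Y_\kappa(y)\dd\eta(y)=Y_\kappa(A)\,T_\kappa(A'A).
$$
\item[(iii)] Let $0\le r<d$. Write $y_1$ for the first $r$ rows of $y$ and $y_2$ for the others. For all $A\in\R^{r\times p}$,
$$
h_\kappa\dim(\cE^{d-r}_\kappa)\,T_\kappa(A'A)=2^{|\kappa|}\int e^{2\tr(A'y_1)}\,Y_\kappa(y_2)'Y_\kappa(y_2)\dd\eta(y).
$$
\end{itemize}
\end{proposition}

Now fix $\Lambda$. For $t\in\R$, define the symmetric matrix
\begin{equation}\label{eq:B}
B_\kappa(t)=t^{|\kappa|}\big[\rho_\kappa(\Lambda^{1/2}\partial\Lambda^{1/2})F\big](t^2\Lambda^2)=\sum_{l=0}^\infty t^{|\kappa|+2l}B_{\kappa,l},
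\end{equation}
whose coefficients are the finite sums
$$
B_{\kappa,l}=\sum_{|\nu|=|\kappa|+l}\frac{[\rho_\kappa(\Lambda^{1/2}\partial\Lambda^{1/2})C_\nu](\Lambda^2)}{|\nu|!\,(d/2)_\nu}.
$$
Let $\cR_\kappa\subseteq\cS^p_\kappa$ be the range of $B_{\kappa,0}$, and let $\omega$ be the distribution of $\langle x_0,X\rangle$ for $X\sim\eta$.

\begin{theorem}\label{th:FH}
For each admissible $\kappa$, the space $\cR_\kappa$ has dimension $m_\kappa$. It has an orthonormal basis $u_{\kappa,1},\ldots,u_{\kappa,m_\kappa}$, not depending on $t$, such that
$$
B_\kappa(t)u_{\kappa,j}=\mu_{\kappa,j}(t)\,u_{\kappa,j},\qquad t\in\R.
$$
Each $\mu_{\kappa,j}(t)$ is a nonzero power series with nonnegative coefficients. Define the $\cE^d_\kappa$-valued functions
$$
\phi_{\kappa,j}(x)=\sqrt{d_\kappa}\;\frac{Y_\kappa(x\Lambda^{1/2})u_{\kappa,j}}{\|Y_\kappa(x_0\Lambda^{1/2})u_{\kappa,j}\|}.
$$
\begin{itemize}
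\item[(i)] The coordinates of all the $\phi_{\kappa,j}$, in orthonormal bases of the $\cE^d_\kappa$, form an orthonormal basis of $L^2(V_{d,p},\eta)$.
\item[(ii)] For every Borel function $f\in L^1(\omega)$ and every $x\in V_{d,p}$,
$$
\int f\big(\tr(\Lambda x'y)\big)\,\phi_{\kappa,j}(y)\dd\eta(y)=\alpha_{\kappa,j}(f)\,\phi_{\kappa,j}(x),\qquad
\alpha_{\kappa,j}(f)=\int_\R f\,\gamma_{\kappa,j}\dd\omega .
$$
Here $|\gamma_{\kappa,j}|\le1$, and $\gamma_{\kappa,j}$ is determined $\omega$-almost everywhere by
$$
\int_\R e^{2ts}\gamma_{\kappa,j}(s)\dd\omega(s)=\mu_{\kappa,j}(t).
$$
\end{itemize}
\end{theorem}

For $p=1$ this is the classical Funk--Hecke theorem, in which the $\gamma_{\kappa,j}$ are rescaled Gegenbauer polynomials. For $d\ge2p-1$ we have $\cR_\kappa=\cS^p_\kappa$.

Finding the vectors $u_{\kappa,j}$ is a finite algebraic problem, since finitely many of the $B_{\kappa,l}$ span all of them. If the nonzero eigenvalues of $B_{\kappa,0}$ are simple, then that matrix alone suffices. The same vectors serve for every $f$ and for every positive multiple of $\Lambda$.

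\begin{remark}
For $p\ge2$, no basis diagonalizes all kernels $\psi(x'y)$ at once. Indeed, $\int\tr(\Lambda x'y)\,y\dd\eta(y)=x\Lambda/d$, so matrices $\Lambda$ that do not commute give operators that do not commute.
\end{remark}

The commutativity for fixed $\Lambda$ was suggested to us by the work of Moser and Veselov \cite{MV}, in which $\tr(\Lambda x'y)$ on $O(d)$ is the Lagrangian of an integrable discrete rigid body. The proof does not use their results.

\section{The asymptotic distribution on a general Stiefel manifold}\label{sec:asy}

Write $\mu_{\kappa,j}=\mu_{\kappa,j}(1)$. The following is our main result.

\begin{theorem}\label{th:asy}
Let $1\le p\le d$, let $\Lambda$ be positive definite, and let $X_1,X_2,\ldots$ be independent and uniform on $V_{d,p}$. Then
\begin{equation}\label{eq:limit}
nE_n\cidist Q=\sum_{\kappa\ne\emptyset}\ \sum_{j=1}^{m_\kappa}\mu_{\kappa,j}\,Q_{\kappa,j}^2\qquad(n\to\infty).
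\end{equation}
Here $\kappa$ runs over the nonempty admissible partitions, the $Q^2_{\kappa,j}$ are independent, and $Q^2_{\kappa,j}$ is chi-squared with the $d_\kappa$ degrees of freedom given in \eqref{eq:dk}. The weights $\mu_{\kappa,1},\ldots,\mu_{\kappa,m_\kappa}$ are strictly positive, and they are the eigenvalues on $\cR_\kappa$ of
$$
\big[\rho_\kappa(\Lambda^{1/2}\partial\Lambda^{1/2})\,{}_0F_1(\tfrac12d;\cdot)\big](\Lambda^2).
$$
\end{theorem}

The statistic $E_n$ arises from a Gaussian weight function. Theorem \ref{th:FH} covers every elliptical weight function as well. Let $\varphi_n$ and $\varphi_0$ be the characteristic functions of the empirical distribution and of $\eta$.

\begin{corollary}\label{cor:w}
Let $w$ be a probability density on $\R^{d\times p}$ such that $w(Z)$ depends only on $\tr(Z\Lambda^{-1}Z')$. Its Fourier transform satisfies $\widehat w(x-y)=f(\langle x,y\rangle)$ on $V_{d,p}\times V_{d,p}$ for a continuous function $f$, and under uniformity
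$$
n\int|\varphi_n(Z)-\varphi_0(Z)|^2w(Z)\dd Z\cidist\sum_{\kappa\ne\emptyset}\ \sum_{j=1}^{m_\kappa}\alpha_{\kappa,j}(f)\,Q^2_{\kappa,j}.
$$
\end{corollary}

The decrease of the weights \eqref{eq:sphere} has a counterpart for the inclusion order on partitions.

\begin{theorem}\label{th:mono}
Suppose that $d\ge3p-2$, and let $\kappa$ be admissible. List together the $p\,m_\kappa$ weights of the admissible partitions obtained by adding one box to $\kappa$. The $i$th largest of these is strictly smaller than the $\lceil i/p\rceil$th largest weight of $\kappa$. In particular, for admissible $\nu$,
$$
\max_j\mu_{\nu,j}<\max_j\mu_{\kappa,j}\qquad\text{whenever }\kappa\subsetneq\nu .
$$
\end{theorem}

\begin{remark}
Some condition on $d$ is necessary. For $d=p=2$ and $\Lambda=\lambda I_2$, integration over the two components of $O(2)$ gives the weight $\frac12I_1(4\lambda)$ for $\kappa=(1)$ and $\frac12(I_0(4\lambda)-1)$ for $\kappa=(1,1)$. The second is the larger when $\lambda$ is large.
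\end{remark}

In practice one replaces $Q$ by $Q_L$, the finite sum of the terms in \eqref{eq:limit} with $|\kappa|\le L$. Let $\tau$ be the largest eigenvalue of $\Lambda$.

\begin{proposition}\label{prop:err}
For all $L\ge1$ and $u\in\R$,
$$
0\le P(Q>u)-P(Q_L>u)\le\frac{d}{4\tau}\sum_{N>L}\frac{(2\tr\Lambda)^N}{N!}.
$$
Under uniformity, $\sup_u|P(nE_n>u)-P(Q>u)|\le C/n$, where $C$ depends only on $d$, $p$ and $\Lambda$.
\end{proposition}

The second assertion is an application of a theorem of Bentkus and G\"otze \cite{BG}. For $V_{3,2}$ and $\Lambda=I_2$, the setting of the simulations in \cite{ER}, the first bound is below $10^{-7}$ at $L=20$.

\section{Special cases}\label{sec:special}

In this section $c=d/2$, and $(x)_k$ is the rising factorial.

\subsection{The hypersphere}

For $p=1$ the admissible partitions are $\kappa=(k)$, and $m_\kappa=1$. The weight is
$$
\lambda^kF^{(k)}(\lambda^2)=\frac{\lambda^k}{(c)_k}\,{}_0F_1(c+k;\lambda^2),
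$$
which equals \eqref{eq:sphere}. Thus Theorems \ref{th:asy} and \ref{th:mono} contain all of \cite[Theorem 5.1]{ER}.

\subsection{Frames of two vectors}

For $p=2$ and scalar $\Lambda$, every block can be diagonalized explicitly.

\begin{theorem}\label{th:p2}
Let $p=2$, $d\ge3$ and $\Lambda=\lambda I_2$. The weights of an admissible partition $(a,b)$, $a\ge b\ge0$, are
\begin{equation}\label{eq:p2}
\sum_{l=0}^\infty\frac{(c-1)_{b+r+l}\,(c-1)_{a-r+l}}{(c-1)_{b+l}\,(c)_{a+l}\,(2c-2)_{a+b+l}}\,\frac{(2\lambda)^{a+b+2l}}{l!},\qquad r=0,1,\ldots,a-b.
\end{equation}
\end{theorem}

Each series is a monomial times a ${}_2F_3$ function of $4\lambda^2$. The product form of its coefficients was suggested by the spectrum of the Berezin transform on the complex quadric \cite{Zhang}; our proof starts from \eqref{eq:B}.

For $d=3$ we have $b\in\{0,1\}$ and $d_{(a,b)}=2a+1$. Putting $N=a+b+2l$ and $m=a-b-2r$ and applying the duplication formula gives the limit on the manifold of the comet data in \cite{ER}.

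\begin{corollary}
On $V_{3,2}$ with $\Lambda=\lambda I_2$, the null limit of $nE_n$ is $\sum_{a\ge1}\sum_{m=-a}^a\mu_{a,m}Q_{a,m}^2$, where the $Q^2_{a,m}$ are independent chi-squared variables with $2a+1$ degrees of freedom and
$$
\mu_{a,m}=\sum_{\substack{N\ge a\\ N\equiv m\ (\mathrm{mod}\ 2)}}\frac{(N+m)!\,(N-m)!\,(2\lambda)^N}{(\frac{N+m}2)!\,(\frac{N-m}2)!\,(N-a)!\,(N+a+1)!}.
$$
\end{corollary}

\subsection{The terms of degree one and two}

Since $\eta$ is invariant under right multiplication by $O(p)$, we may take $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$. Put $s_i=\lambda_i^2$. Let $F$, $F_i$ and $F_{ij}$ denote $F(\mathrm{diag}(s_1,\ldots,s_p))$ and its partial derivatives, and let $\Delta_{ij}=(F_i-F_j)/(s_i-s_j)$.

\begin{proposition}\label{prop:low}
Suppose that $p<d$ and that the $\lambda_i$ are distinct. The weights of $(1)$ are $\lambda_iF_i$, and those of $(1,1)$ are $\lambda_i\lambda_j(F_{ij}-\frac12\Delta_{ij})$, $i<j$. The weights of $(2)$ are $\lambda_i\lambda_j(F_{ij}+\frac12\Delta_{ij})$, $i<j$, together with
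$$
F-\frac12\sum_{i=1}^p\frac{s_iF_i}{s_i-z},\qquad\text{where $z$ runs over the $p$ roots of}\quad\sum_{i=1}^p\frac{s_i}{s_i-z}=d.
$$
\end{proposition}

\section{Discussion and outlook}\label{sec:disc}

Theorem \ref{th:asy} and Proposition \ref{prop:err} allow the test based on $E_n$ to be calibrated without simulation on every Stiefel manifold. Outside the cases of Section \ref{sec:special}, one finite symmetric matrix must be diagonalized for each partition. Proposition \ref{prop:low} shows that roots of algebraic equations enter already in degree two, and it would be useful to have such equations for every $\kappa$.

We do not know the smallest $d$ for which the conclusion of Theorem \ref{th:mono} holds. Our method also relies on the invariance of the null distribution, so it does not give the weights under a non-uniform Fisher--Bingham hypothesis.

\appendix
\section{Supplementary Material: proofs}

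\subsection*{Proof of Proposition \ref{prop:harm}}

For $g\in O(d)$ we have $Y_\kappa(gx)=\rho_\kappa(g)Y_\kappa(x)$. By (F.1) and Schur's orthogonality relations, the spaces $\cH_\kappa$ are mutually orthogonal, and
\begin{equation}\label{eq:schur}
\int\big(e'Y_\kappa(x)v\big)\big(\tilde e'Y_\kappa(x)\tilde v\big)\dd\eta(x)=\frac{e'\tilde e}{d_\kappa}\;v'Y_\kappa(x_0)'Y_\kappa(x_0)\tilde v
\end{equation}
for $e,\tilde e\in\cE^d_\kappa$ and $v,\tilde v\in\cS^p_\kappa$.

Polynomials are dense in $L^2$, so it suffices to show, by induction on the degree $k$, that they lie in $\sum_\kappa\cH_\kappa$. A homogeneous polynomial of degree $k$ is a sum of functions $e'x^{\otimes k}v$ with $e\in(\R^d)^{\otimes k}$ and $v\in(\R^p)^{\otimes k}$. The orthogonal complement of the traceless tensors is spanned by tensors that contain a Kronecker delta in two indices. For such $e$, the relation $x'x=I_p$ lowers the degree by two. For traceless $e$, the identity $1=\sum_{\kappa,i}(\varepsilon^\kappa_{1i})'\varepsilon^\kappa_{1i}$ gives
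$$
e'x^{\otimes k}v=\sum_{\kappa,i}(\varepsilon^\kappa_{1i}e)'\,Y_\kappa(x)\,(\varepsilon^\kappa_{1i}v).
$$
Here $\varepsilon^\kappa_{1i}e\in\cE^d_\kappa$ and $\varepsilon^\kappa_{1i}v\in\cS^p_\kappa$, so only admissible $\kappa$ contribute. This proves the decomposition.

The range of $Y_\kappa(x_0)$ consists of $O(d-p)$-fixed vectors. Let $\xi$ be a fixed vector orthogonal to this range. For each $e$, the function $gx_0\mapsto e'\rho_\kappa(g)\xi$ is well defined, and by Schur's relations it is orthogonal to every $\cH_\nu$. Hence $\xi=0$.

Finally, apply (F.2) $p$ times. The dimension of the fixed space is the number of interlacing chains $\emptyset=\kappa^{(0)},\kappa^{(1)},\ldots,\kappa^{(p)}=\kappa$ in which the first two columns of $\kappa^{(i)}$ have at most $d-p+i$ boxes. Writing $i$ in the boxes of $\kappa^{(i)}/\kappa^{(i-1)}$ identifies these chains with the tableaux counted by $m_\kappa$. \qed

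\subsection*{Proof of Proposition \ref{prop:matrix}}

(i) The columns of $M=\int\psi(x_0'y)Y_\kappa(y)\dd\eta(y)$ are fixed by $O(d-p)$. By Proposition \ref{prop:harm}, $M=Y_\kappa(x_0)Y_\kappa(x_0)^+M$. Multiply on the left by $\rho_\kappa(g)$, where $x=gx_0$.

(ii) Let $k=|\kappa|$, let $G$ be a smooth function of a symmetric $p\times p$ matrix, and let $\nabla=(\partial/\partial z_{ai})$ for an $m\times p$ matrix $Z$. The chain rule gives
\begin{equation}\label{eq:chain}
\nabla_{ai}\,G(Z'Z)=2\sum_jz_{aj}(\partial_{ji}G)(Z'Z).
\end{equation}
Iterating, $\nabla^{\otimes k}G(Z'Z)$ equals $2^kZ^{\otimes k}(\partial^{\otimes k}G)(Z'Z)$ plus terms in which some derivative falls on a factor $z_{aj}$. Each such term contains a Kronecker delta in two row indices, so the projection onto traceless tensors annihilates it. Therefore
\begin{equation}\label{eq:hobson}
Y_\kappa(\nabla)\,G(Z'Z)=2^k\,Y_\kappa(Z)\,[\rho_\kappa(\partial)G](Z'Z).
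\end{equation}
Applying $Y_\kappa(\nabla)$ to both sides of \eqref{eq:F} proves (ii).

(iii) By \eqref{eq:F}, $F(A'A+Z'Z)=\int e^{2\tr(A'y_1)+2\tr(Z'y_2)}\dd\eta(y)$ for $Z\in\R^{(d-r)\times p}$. Hence, by \eqref{eq:hobson},
$$
Y_\kappa(Z)\,T_\kappa(A'A+Z'Z)=\int e^{2\tr(A'y_1)+2\tr(Z'y_2)}\,Y_\kappa(y_2)\dd\eta(y).
$$
Apply $Y_\kappa(\nabla)'$ and set $Z=0$. The right side becomes the right side of (iii). On the left, all $k$ derivatives must fall on $Y_\kappa(Z)$, which leaves $[Y_\kappa(\nabla)'Y_\kappa(Z)]\,T_\kappa(A'A)$.

To evaluate the constant matrix in brackets, let $e$ run over an orthonormal basis of $\cE^{d-r}_\kappa$, and let $u,v\in\cS^p_\kappa$. Since $\varepsilon^\kappa_{11}\sigma\varepsilon^\kappa_{11}=a^\kappa_{11}(\sigma)\varepsilon^\kappa_{11}$ and $\sum_\sigma a^\kappa_{11}(\sigma)^2=h_\kappa$,
$$
\sum_e(e'\nabla^{\otimes k}u)(e'Z^{\otimes k}v)=\sum_e\sum_{\sigma\in S_k}(e'\sigma e)(u'\sigma v)=h_\kappa\dim(\cE^{d-r}_\kappa)\,u'v .
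$$
This proves (iii). \qed

\subsection*{Proof of Theorem \ref{th:FH}}

Let $K_t$ be the integral operator on $L^2(V_{d,p},\eta)$ with kernel $e^{2t\langle x,y\rangle}$, and put $W(x)=Y_\kappa(x\Lambda^{1/2})=Y_\kappa(x)\rho_\kappa(\Lambda^{1/2})$.

\emph{The blocks.} The matrix $W(x)'W(x)$ does not depend on $x\in V_{d,p}$. Proposition \ref{prop:matrix}(iii) with $r=0$ gives
\begin{equation}\label{eq:gram}
B_{\kappa,0}=\frac{2^{|\kappa|}}{h_\kappa d_\kappa}\,W(x)'W(x).
\end{equation}
Thus $\ker W(x)=\cR_\kappa^\perp$ for all $x$, and $\dim\cR_\kappa=m_\kappa$ by Proposition \ref{prop:harm}. Proposition \ref{prop:matrix}(ii) with $A=tx\Lambda$ gives
\begin{equation}\label{eq:inter}
(K_tW)(x)=W(x)B_\kappa(t).
\end{equation}
If $v\in\cR_\kappa^\perp$, then $Wv\equiv0$, and so $WB_\kappa(t)v\equiv0$. Hence $B_\kappa(t)$ preserves $\cR_\kappa^\perp$. Being symmetric, it also preserves $\cR_\kappa$.

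\emph{Commutativity.} By \eqref{eq:F}, the kernel of $K_sK_t$ at $(x,y)$ is
$$
\int e^{2\tr(\Lambda(sx+ty)'z)}\dd\eta(z)=F\Big(\Lambda\big[(s^2+t^2)I_p+st\,(x'y+y'x)\big]\Lambda\Big).
$$
This is symmetric in $s$ and $t$, so $K_sK_t=K_tK_s$. By \eqref{eq:inter}, $W(x)$ annihilates the range of the commutator of $B_\kappa(s)$ and $B_\kappa(t)$. Since $W(x)$ is injective on $\cR_\kappa$, the symmetric matrices $B_\kappa(t)$ commute on $\cR_\kappa$. They therefore have a common orthonormal eigenbasis $u_{\kappa,j}$ there, and
\begin{equation}\label{eq:eig}
K_t\phi_{\kappa,j}=\mu_{\kappa,j}(t)\,\phi_{\kappa,j},\qquad t\in\R.
\end{equation}

\emph{Part (i).} The $u_{\kappa,j}$ are eigenvectors of each Taylor coefficient of $B_\kappa(t)$, in particular of $B_{\kappa,0}$. By \eqref{eq:gram}, the vectors $W(x_0)u_{\kappa,j}$ are nonzero and mutually orthogonal. So \eqref{eq:schur} shows that the coordinates of $\phi_{\kappa,1},\ldots,\phi_{\kappa,m_\kappa}$ are orthonormal. They span $\cH_\kappa$, and (i) follows from Proposition \ref{prop:harm}.

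\emph{Positivity.} If $g$ is a coordinate of $\phi_{\kappa,j}$, then
$$
\mu_{\kappa,j}(t)=\int g\,K_tg\dd\eta=\sum_{N\ge0}\frac{(2t)^N}{N!}\,\Big\|\int(x\Lambda^{1/2})^{\otimes N}g(x)\dd\eta(x)\Big\|^2,
$$
with the Frobenius norm. The coefficients are nonnegative. They do not all vanish, because $g$ is not orthogonal to every polynomial.

\emph{Part (ii).} We drop the indices. For $X\sim\eta$, define
$$
\gamma(s)=d_\kappa^{-1}\,\E\big[\phi(x_0)'\phi(X)\mid\langle x_0,X\rangle=s\big].
$$
Since $\|\phi\|^2\equiv d_\kappa$, we have $|\gamma|\le1$, and \eqref{eq:eig} gives $\int e^{2ts}\gamma(s)\dd\omega(s)=\mu(t)$. Fix $x$, and consider the image of the vector measure $\phi(y)\dd\eta(y)$ under $y\mapsto\langle x,y\rangle$. By \eqref{eq:eig}, it has the same Laplace transform as $\phi(x)\gamma(s)\dd\omega(s)$. Both measures have compact support, so they are equal. Integrating $f$ against them proves (ii). \qed

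\subsection*{Proof of Theorem \ref{th:asy} and Corollary \ref{cor:w}}

By Theorem \ref{th:FH} and Mercer's theorem, for $t>0$,
\begin{equation}\label{eq:mercer}
e^{2t\langle x,y\rangle}=\sum_{\kappa,j}\mu_{\kappa,j}(t)\,\phi_{\kappa,j}(x)'\phi_{\kappa,j}(y)
\end{equation}
uniformly in $x$ and $y$. At $t=1$ the term $\kappa=\emptyset$ is the constant $F(\Lambda^2)$. Hence
\begin{equation}\label{eq:norm}
nE_n=\Big\|n^{-1/2}\sum_{i=1}^n\xi(X_i)\Big\|^2,\qquad\xi(x)=\big(\sqrt{\mu_{\kappa,j}}\,\phi_{\kappa,j}(x)\big)_{\kappa\ne\emptyset,\,j}\in\ell^2 .
\end{equation}
The vector $\xi(X_1)$ is bounded and centered. By Theorem \ref{th:FH}(i), its covariance is diagonal, with each $\mu_{\kappa,j}$ repeated $d_\kappa$ times. The central limit theorem in Hilbert space gives \eqref{eq:limit}.

For the corollary, $\widehat w(Z)$ is a real continuous function of $\tr(Z\Lambda Z')$, and this trace equals $2\tr\Lambda-2\langle x,y\rangle$ at $Z=x-y$. The kernel $f(\langle x,y\rangle)$ is thus continuous and positive semidefinite. By Fubini's theorem, $\int|\varphi_n-\varphi_0|^2w$ is the integral of this kernel against $(P_n-\eta)\otimes(P_n-\eta)$, where $P_n$ is the empirical distribution. The same argument now applies with $\alpha_{\kappa,j}(f)$ in place of $\mu_{\kappa,j}$. \qed

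\subsection*{Proof of Theorem \ref{th:mono}}

We use the identity
\begin{equation}\label{eq:herz}
\det(\partial)\,{}_0F_1(c;S)=\frac{{}_0F_1(c+1;S)}{\prod_{i=1}^p\big(c-\frac12(i-1)\big)},\qquad c>\tfrac12(p-1).
\end{equation}
For large $c$ it follows by differentiating Herz's representation \cite{Herz} of ${}_0F_1(c;S)/\Gamma_p(c)$ as a multiple, independent of $c$, of $\int_{\mathrm{Re}\,Z=I_p}e^{\tr(Z+SZ^{-1})}(\det Z)^{-c}\dd Z$. It extends to the stated range because the Taylor coefficients of both sides are rational in $c$.

The conditions $d\ge2$ and $d\ge3p-2$ imply $d\ge2p$. So every partition with at most $p$ parts is admissible, $\cR_\kappa=\cS_\kappa^p$, and $T=T_\kappa(\Lambda^2)$ is positive definite by Theorem \ref{th:FH}. With $e_1,\ldots,e_p$ the standard basis of $\R^p$, define the symmetric matrix
$$
\widetilde T=\sum_{i,j}(\partial_{ij}T_\kappa)(\Lambda^2)\otimes e_ie_j'=\big[(\rho_\kappa(\partial)\otimes\partial)F\big](\Lambda^2).
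$$
We claim that, in the order of positive definite matrices,
\begin{equation}\label{eq:loewner}
\widetilde T<T\otimes\Lambda^{-1}.
\end{equation}

Removing a column of length $p$ from $\kappa$ divides $\rho_\kappa$ by the determinant. By \eqref{eq:herz}, doing so while replacing $d$ by $d+2$ changes the function $T_\kappa$ only by a positive constant, in suitable orthonormal bases. We may therefore assume that $\kappa_p=0$. Then $\kappa_1^*+\kappa_2^*\le2p-2\le d-p$, so $\cE^{d-p}_\kappa\ne0$.

Take $r=p$ in Proposition \ref{prop:matrix}(iii). That identity and its derivative in $A$, computed by \eqref{eq:chain}, give at $A=\Lambda$
$$
T=\int H(y)\dd\eta(y),\qquad(I\otimes\Lambda)\widetilde T=\int H(y)\otimes y_1\dd\eta(y).
$$
Here $H(y)$ is a positive constant times $e^{2\tr(\Lambda y_1)}Y_\kappa(y_2)'Y_\kappa(y_2)$, so it is positive semidefinite. Since $d-p\ge p$, the matrix $y_2$ has rank $p$ almost surely. As $y_1'y_1=I_p-y_2'y_2$, the operator norm $\|y_1\|$ is less than $1$ almost surely.

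Let $\theta$ be the largest number for which $\widetilde Tv=\theta(T\otimes\Lambda^{-1})v$ has a solution $v\ne0$. Multiplying by $v'(I\otimes\Lambda)$, we obtain
$$
\theta\,v'(T\otimes I_p)v=\int v'(H\otimes y_1)v\dd\eta\le\int\|y_1\|\,v'(H\otimes I_p)v\dd\eta<v'(T\otimes I_p)v .
$$
Thus $\theta<1$, which proves \eqref{eq:loewner}.

Now let $\kappa$ again be arbitrary, and multiply \eqref{eq:loewner} on both sides by $\rho_\kappa(\Lambda^{1/2})\otimes\Lambda^{1/2}$. The right side becomes $B_\kappa(1)\otimes I_p$. By Pieri's rule, $\rho_\kappa\otimes\rho_{(1)}$ is equivalent to $\bigoplus_\nu\rho_\nu$, where $\nu$ runs over the admissible partitions obtained by adding one box to $\kappa$. The equivalence can be taken orthogonal, since both representations respect transposes. So the left side becomes a matrix orthogonally similar to $\bigoplus_\nu B_\nu(1)$. The minimax principle gives the first assertion, and adding boxes one at a time gives the second. \qed

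\subsection*{Proof of Proposition \ref{prop:err}}

Setting $x=y$ in \eqref{eq:mercer} gives $\sum_{\kappa,j}d_\kappa\mu_{\kappa,j}(t)=e^{2t\tr\Lambda}$. Each $\mu_{\kappa,j}(t)$ has nonnegative coefficients and is divisible by $t^{|\kappa|}$. Comparing coefficients, we find that $R=Q-Q_L\ge0$ satisfies
$$
\E R=\sum_{|\kappa|>L}\sum_jd_\kappa\mu_{\kappa,j}\le\sum_{N>L}\frac{(2\tr\Lambda)^N}{N!}.
$$
Since $B_{(1),0}=2\Lambda/d$, some weight of the partition $(1)$ is at least $2\tau/d$. The chi-squared density with $d\ge2$ degrees of freedom is at most $\frac12$, so $Q_L$ has a density bounded by $d/(4\tau)$. By independence, $P(u-R<Q_L\le u)\le d\,\E R/(4\tau)$, which is the first assertion.

The theorem of \cite{BG} that we use concerns independent, identically distributed, centered vectors in a separable Hilbert space, with finite fourth moment and covariance of infinite rank. It states that the squared norm of their normalized sum is within Kolmogorov distance $O(1/n)$ of the squared norm of the Gaussian limit. It applies to \eqref{eq:norm}, because $\xi$ is bounded and there are infinitely many weights, all positive. \qed

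\subsection*{Proof of Theorem \ref{th:p2}}

Since $d\ge2p-1$, the weights are all the eigenvalues of $B_{(a,b)}(1)$. Suppose that $b\ge1$. By \eqref{eq:herz}, this matrix is $\lambda^2/[c(c-\frac12)]$ times the matrix for $(a-1,b-1)$ in dimension $d+2$. The series \eqref{eq:p2} obey the same rule, so we may assume that $b=0$.

For $2\times2$ matrices, Muirhead \cite{Muirhead75} showed that
$$
F(S)=\sum_{k,j\ge0}\frac{(\det S)^k(\tr S)^j}{k!\,j!\,(c-\frac12)_k\,(c)_{2k+j}}.
$$
Write $S=\left(\begin{smallmatrix}u+v_1&v_2\\v_2&u-v_1\end{smallmatrix}\right)$ and $\zeta=v_1+\mathrm{i}v_2$, so that $\tr S=2u$ and $\det S=u^2-|\zeta|^2$. With $m=N-2i$, the coefficient of $u^m|\zeta|^{2i}$ in $F$ is
$$
\frac{(-1)^i\,2^m}{(c)_N\,i!\,m!\,(c-\frac12)_i}\;{}_2F_1\big(-\tfrac m2,\tfrac{1-m}2;c-\tfrac12+i;1\big).
$$
By Gauss's summation theorem and the duplication formula, the ${}_2F_1$ factor equals $2^m(c-1+i)_m/(2c-2+2i)_m$. Using $(2c-2)_{2i}=4^i(c-1)_i(c-\frac12)_i$, we obtain
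\begin{equation}\label{eq:Fexp}
F(S)=\sum_{N\ge0}\frac1{(c)_N(2c-2)_N}\sum_{0\le i\le N/2}\frac{(-1)^i4^{N-i}(c-1)_{N-i}}{i!\,(N-2i)!}\,u^{N-2i}|\zeta|^{2i}.
\end{equation}

In the basis $e_\pm=(1,\pm\mathrm{i})'/\sqrt2$, the matrix $\partial$ has diagonal entries $\frac12\partial_u$ and off-diagonal entries $\partial_\zeta$ and $\partial_{\bar\zeta}$. Since $F$ depends on $\zeta$ only through $|\zeta|^2$, the matrix $\rho_{(a)}(\partial)F$ at $\zeta=0$ is diagonal in the monomials $e_+^re_-^s$, $r+s=a$. Its diagonal entries are
$$
\sum_i\binom ri\binom si(\tfrac12\partial_u)^{a-2i}(\partial_\zeta\partial_{\bar\zeta})^iF .
$$
Insert \eqref{eq:Fexp}, put $u=\lambda^2$ and $\zeta=0$, and multiply by $\lambda^a$. The eigenvalue of $B_{(a)}(1)$ is
$$
\sum_{N\ge a}\frac{(2\lambda)^{2N-a}}{(c)_N\,(2c-2)_N\,(N-a)!}\sum_i(-1)^i\,i!\binom ri\binom si(c-1)_{N-i}.
$$
By the Chu--Vandermonde identity, the inner sum is
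$$
(c-1)_N\;{}_2F_1(-r,-s;2-c-N;1)=\frac{(c-1)_{N-r}\,(c-1)_{N-s}}{(c-1)_{N-a}}.
$$
Setting $N=a+l$ gives \eqref{eq:p2} for $b=0$. \qed

\subsection*{Proof of Proposition \ref{prop:low}}

For $p<d$ and $|\kappa|\le2$, the tableau condition in the definition of $m_\kappa$ is automatic, so $\cR_\kappa=\cS_\kappa^p$. Second-order perturbation of the eigenvalues gives, for symmetric $H$,
$$
F(\Lambda^2+H)=F+\sum_iF_iH_{ii}+\frac12\sum_{i,j}F_{ij}H_{ii}H_{jj}+\sum_{i<j}\Delta_{ij}H_{ij}^2+O(\|H\|^3).
$$
So the only derivatives of order one or two that can be nonzero at $\Lambda^2$ are $\partial_{ii}F=F_i$, $\partial_{ii}\partial_{jj}F=F_{ij}$ and, for $i\ne j$, $\partial_{ij}^2F=\frac12\Delta_{ij}$. Hence the vectors $e_i$ and $e_i\otimes e_j\pm e_j\otimes e_i$, $i<j$, are eigenvectors with the stated eigenvalues.

On the span of the $e_i\otimes e_i$, the operator $B_{(2)}(1)$ has the matrix $M$ with $M_{ii}=s_iF_{ii}$ and $M_{ij}=\frac12\lambda_i\lambda_j\Delta_{ij}$. Apply to \eqref{eq:F} the Laplacian in the $i$th column of $A$, and evaluate at $A=x_0\Lambda$. Since the columns of $y$ are unit vectors,
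$$
s_iF_{ii}+cF_i+\frac12\sum_{j\ne i}s_j\Delta_{ij}=F.
$$
For $v_i=\lambda_i/(s_i-z)$ it follows that
$$
\frac{(Mv)_i}{v_i}=F-cF_i+\frac12\sum_j\frac{s_j(F_i-F_j)}{s_j-z}.
$$
If $\sum_js_j/(s_j-z)=d$, then the terms in $F_i$ cancel, and $v$ is an eigenvector with the stated eigenvalue. This equation has one root below the smallest $s_i$ and one between each two consecutive $s_i$. The $p$ resulting vectors are linearly independent, because Cauchy matrices are nonsingular. \qed

\end{document}
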